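\documentclass[a4paper]{amsart}
\usepackage{a4,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\YY}{\mathsf Y}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Om}{\overline\Omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title[Pure Nash equilibria and first order MFGs]{On the number of pure Nash equilibria near a regular first order mean field game equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

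\begin{document}

\begin{abstract}
We consider smooth deterministic $N$-player differential games of mean field type. The initial positions are sampled independently from a smooth positive density on a bounded domain and are known to all players. Call a Lagrangian equilibrium of the limit game regular if its shocks are structurally stable, with no conjugate points worse than cusps, and two linearized operators are invertible. We prove that the number of exact pure open-loop Nash equilibria near a regular equilibrium converges in law. The limit is described by a Poisson process on the shocks, and its mean by a Fredholm determinant. It follows that every regular equilibrium is almost surely a limit point of pure Nash equilibria, and that there are strictly monotone games for which the limiting probability that a pure Nash equilibrium exists is arbitrarily small. In dimension at most three, regularity can be achieved by an arbitrarily small change of the costs.
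\end{abstract}

\maketitle

{\small\noindent{\bf AMS-Subject Classification:} 49N70, 49N80, 60F05, 60G55, 91A06.}

\section{Introduction}

The aim of this article is to find out whether the deterministic $N$-player games behind a first order Mean Field Game (MFG) have Nash equilibria, and how many. MFGs were proposed by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} as a description of such equilibria for large $N$. Two kinds of results support this description. A solution of the MFG produces approximate Nash equilibria; see \cite{Car} for the first order case and \cite{DT} for recent refinements. Conversely, limit points of open-loop Nash equilibria solve the MFG, possibly in a weak sense \cite{Fis,Lac}. Neither kind of result provides an exact equilibrium in pure strategies.

Fischer and Silva \cite{FS} obtain exact equilibria by restricting information. The initial positions are independent with law $m_0$, and each player sees only her own. For smooth data and absolutely continuous $m_0$, they show that pure symmetric equilibria exist for every $N$ and accumulate at Lagrangian MFG equilibria. Purity holds because the \emph{shock set}, from which several optimal trajectories start, is $m_0$-negligible. For the classical game, in which all initial positions are known, existence, uniqueness and convergence have recently been proved by Lam and M\'esz\'aros \cite{LM} under convexity and displacement semimonotonicity assumptions, which leave no room for shocks. Generic properties of the limit game itself are studied by Bressan and Nguyen \cite{BN}.

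The work closest to ours is the case study of Nutz, San Martin and Tan \cite{NST}. In a stopping game that reduces, at each time, to a binary choice with a scalar interaction, they compute the asymptotic mean number of equilibria near a given mean field equilibrium and bound the probability that there is one. They describe the general question as wide open. For static games, Menzel \cite{Men} develops an asymptotic theory for discrete actions and a finite-dimensional aggregate, and Carmona and Podczeck \cite{CP} prove that strict pure equilibria exist for generic distributions of differentiable payoffs.

Here we keep the costs and the random initial positions of \cite{FS}, with smooth data, and we reveal the positions to all players. The shock set can then no longer be neglected. A player who switches from one optimal trajectory to another displaces the shocks by an amount of order $1/N$, and a number of order one of other players start within that distance of them. Our main result, Theorem \ref{main}, concerns a Lagrangian equilibrium $m_*$ that is \emph{regular}: its shocks are structurally stable, with multiple junctions and cusps allowed, and two linearized operators are invertible. The number $Z_N$ of pure Nash equilibria near $m_*$ then converges in law to a random variable $Z$, described by a Poisson process on the shock set, and
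\begin{equation}\label{Lambda}
\EE[Z]=\Lambda:=\frac{e^{-\tr K_s}}{\big|\det\big(I-(I-K_a)^{-1}K_s\big)\big|}.
\end{equation}
In this formula $K_a+K_s$ is the derivative of the best reply map of the MFG. The operator $K_a$ accounts for the deformation of the optimal trajectories, and $K_s$ for the displacement of the shocks. When $K_a=0$ and $K_s$ is a scalar, \eqref{Lambda} is the expression found in \cite{NST}. No monotonicity, potential structure, convexity in the state or smallness of the horizon is assumed, and the interaction may have infinite rank. If $d\le3$, any equilibrium can be made regular by an arbitrarily small change of the costs (Proposition \ref{dense}). We make no such claim for $d\ge4$.

The limiting probability of existence is always positive. This gives a converse to the convergence theorems: almost surely, a regular equilibrium is a limit point of exact pure Nash equilibria (Corollary \ref{converse}). In the second part of the article we turn to games that are monotone in the sense of Lasry and Lions. Their MFG equilibrium is unique, but neither existence nor uniqueness passes to the $N$-player game. We exhibit strictly monotone games in dimension one that have no pure equilibrium with limiting probability as close to one as we wish, and that have more than any given number of them with positive limiting probability.

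The proof rests on a change of variables. Instead of sampling initial positions and looking for an equilibrium, we sample the positions of the players \emph{relative to the shocks they face}, and compute the initial positions for which this is an equilibrium. This combines the Kac--Rice formula with the idea of planting a solution, familiar from random constraint satisfaction problems \cite{AC}, and it avoids a local limit theorem in infinite dimension. The resulting density is analysed in the spirit of the fluctuation theorems of Sznitman \cite{Szn} and Shiga and Tanaka \cite{ST}, and the determinant arises as in Ramer's formula \cite{Ram}. The shocks are followed by the homotopy method of Thom and Mather \cite{AGV,GG}.

The paper is organized as follows. Section \ref{game} presents the games and the standing assumptions. Section \ref{shocks} introduces regular equilibria and studies their shocks. The limit theorem is stated and proved in Section \ref{count}. Section \ref{mono} treats monotone games and contains explicit formulas and examples.

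\section{The $N$-player game}\label{game}

Fix $T>0$ and set $\Gamma:=C([0,T];\RR^d)$ and $e_t(\gamma):=\gamma(t)$. Let $\mathcal A(x)$ be the set of $\gamma\in W^{1,2}([0,T];\RR^d)$ with $\gamma(0)=x$. The set $\mathcal P(\Gamma)$ of probability measures carries the narrow topology, and $\sharp$ denotes push-forward. Smooth means $C^\infty$. In a Hilbert space we write $(b\otimes c)h:=\ip ch b$; for traces and Fredholm determinants see \cite{Sim}. Throughout the paper we assume the following.

\medskip\noindent{\bf(A)} (i) The function $L(\dot x,x)$ is smooth and bounded from below. For some $C>0$, we have $L+|\partial_xL|\le C(1+|\dot x|^2)$ and $\partial^2_{\dot x\dot x}L\ge C^{-1}I_d$.

(ii) The couplings are $f(t,x,\mu)=F(t,x,\int a\dd\mu)$ and $g(x,\mu)=G(x,\int a\dd\mu)$. Here $a$ is a smooth map from $\RR^d$ to a separable Hilbert space $H_0$, bounded together with each derivative. The functions $F(t,x,\mathsf a)$ and $G(x,\mathsf a)$ are smooth in $(x,\mathsf a)$. They and each of their derivatives are jointly continuous, and bounded for bounded $\mathsf a$.

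(iii) The set $\Omega\subset\RR^d$ is open and bounded, with smooth boundary. The probability measure $m_0$ has a density, also denoted by $m_0$, that is smooth and positive on $\Om$ and vanishes elsewhere.

\medskip
By Fourier inversion, (ii) includes pair interactions $\int W(x,x')\dd\mu(x')$ with $W\in C_c^\infty$, and smooth functions of $\varrho*\mu(x)$ with $\varrho$ in the Schwartz class. For $m\in\mathcal P(\Gamma)$ put
\[
j(\gamma,m):=\int_0^T\big[L(\dot\gamma(t),\gamma(t))+f(t,\gamma(t),e_t\sharp m)\big]\dd t+g(\gamma(T),e_T\sharp m).
\]

\begin{definition}
A (pure, open-loop) \emph{Nash equilibrium at} $(x_1,\dots,x_N)\in\Om^N$ is a profile $(\gamma_1,\dots,\gamma_N)$ in which each $\gamma_i$ minimizes $j(\cdot,\frac1{N-1}\sum_{l\ne i}\delta_{\gamma_l})$ over $\mathcal A(x_i)$. A \emph{Lagrangian equilibrium} is a measure $m\in\mathcal P(\Gamma)$ such that $e_0\sharp m=m_0$ and $m$-a.e.\ $\gamma$ minimizes $j(\cdot,m)$ over $\mathcal A(\gamma(0))$.
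\end{definition}

Fix a Lagrangian equilibrium $m_*$. We measure deviations from it in the Hilbert space $H:=W^{1,2}([0,T];H_0)$. Set $h_*:=\int a\circ\gamma\dd m_*(\gamma)$ and $A(\gamma):=a\circ\gamma-h_*$. For $h\in H$ let
\[
J(\gamma,h):=\int_0^T\big[L(\dot\gamma,\gamma)+F(t,\gamma,h_*+h)\big]\dd t+G\big(\gamma(T),h_*(T)+h(T)\big),
\]
and let $\cS(x,h)$ be the set of minimizers of $J(\cdot,h)$ over $\mathcal A(x)$. The following facts are standard; see \cite[Chapter 6]{CS} and \cite[Section 4.1]{FS}. Minimizers exist and solve the Euler--Lagrange equation with the transversality condition at time $T$. For $x\in\Om$ and $\sup_t|h(t)|$ bounded, they lie in a compact subset $\mathcal K$ of $C^1([0,T];\RR^d)$. The map $\cS$ has closed graph. For each $h$, the set $\cS(x,h)$ is a singleton for a.e.\ $x$; we identify singletons with their elements.

Consequently, $m\mapsto\int A\dd m$ is a bijection from the Lagrangian equilibria onto the fixed points of
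\[
R(h):=\int A(\cS(x,h))\dd m_0(x).
\]
A profile is a Nash equilibrium if and only if
\begin{equation}\label{nash}
\gamma_i\in\cS(x_i,h_i)\ \text{ for all }i,\qquad\text{where}\quad h_i:=\bar h-\frac{A(\gamma_i)}{N-1},\quad \bar h:=\frac1{N-1}\sum_{j=1}^NA(\gamma_j).
\end{equation}
Let $X_1,X_2,\dots$ be independent with law $m_0$, and put $X^N:=(X_1,\dots,X_N)$. The events considered below are built from analytic sets, so they are measurable on the completed probability space.

\begin{lemma}\label{limit}
Almost surely, the following holds for every sequence of Nash equilibria at $X^N$, with $N\to\infty$ along any subsequence. The measures $\frac1N\sum_i\delta_{\gamma_i}$ are precompact, their limit points are Lagrangian equilibria, and they converge to $m_*$ if and only if $\bar h\to0$.
\end{lemma}

\begin{proof}
Almost surely $\frac1N\sum_i\delta_{X_i}\to m_0$. The empirical measures are carried by $\mathcal K$, on which $A$ is continuous. If they converge to $m$, then $\bar h$ and all the $h_i$ converge to $h:=\int A\dd m$. Since $\cS$ has closed graph, $\gamma\in\cS(\gamma(0),h)$ on the support of $m$. So $m$ is an equilibrium, and $m=m_*$ exactly when $h=0$.
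\end{proof}

\section{Regular mean field game equilibria}\label{shocks}

\subsection{Stable shocks}
We use the classical reduction to broken extremals. Fix a partition of $[0,T]$, and let $q\in\RR^{d'}$ list positions at its nonzero nodes. Let $\gamma[x,q,h]$ be the path from $x$ through these positions that minimizes the running cost between consecutive nodes. Restrict $x$ to a neighborhood of $\Om$, $h$ to the unit ball, and the difference quotients of the positions to an open ball containing all velocities of paths in $\mathcal K$. If the mesh is small, $\gamma[x,q,h]$ is unique and depends smoothly on $(x,q,h)$ as a piecewise $C^1$ curve. Moreover, the second variation is positive on variations that vanish at the nodes.

The elements of $\cS(x,h)$ correspond to the minimizers in $q$ of the smooth function
\[
\cJ(x,q,h):=J(\gamma[x,q,h],h).
\]
At a minimizer, $\nabla_h\cJ=\nabla_hJ(\gamma,h)$ and $\nabla_x\cJ=p(\gamma):=-\partial_{\dot x}L(\dot\gamma(0),\gamma(0))$. By a \emph{minimizer at $x$} we mean a minimizer of $\cJ(x,\cdot,0)$.

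\begin{definition}\label{stable}
The equilibrium $m_*$ has \emph{stable shocks} if, for some partition as above, every $x_0\in\Om$ has finitely many minimizers $q_1,\dots,q_r$, and the following two conditions hold.

{\rm(i)} Near each $(x_0,q_\ell)$, there is a smooth $x$-dependent change of variables $q\mapsto(\omega,\omega')\in\RR\times\RR^{d'-1}$, centered at that point, which turns $\cJ(x,q,0)$ into
\[
v_\ell(x)+\omega^2+|\omega'|^2\qquad\text{or}\qquad v_\ell(x)+\omega^4+\alpha_\ell(x)\omega^2+\beta_\ell(x)\omega+|\omega'|^2 .
\]
In the second case, called a cusp, $\alpha_\ell(x_0)=\beta_\ell(x_0)=0$.

{\rm(ii)} The gradients at $x_0$ of the following functions are linearly independent: $v_\ell-v_1$ for $\ell\ge2$; $\alpha_\ell$ and $\beta_\ell$ for every cusp; and, if $x_0\in\partial\Omega$, a defining function $\psi_\Omega$ of $\partial\Omega$.
\end{definition}

For $d=1$ this says that all minimizers are nondegenerate, that no point has more than two, and that boundary points have only one. Assume for the rest of this subsection that $m_*$ has stable shocks.

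Let $\Sigma$ be the compact set of points of $\Om$ at which the minimizer is degenerate or not unique. Let $\Sigma^\circ\subset\Sigma$ consist of the points of $\Omega$ with exactly two minimizers, both nondegenerate. It is a smooth hypersurface, relatively open in $\Sigma$. Put
\[
E:=\Sigma\setminus\Sigma^\circ,\qquad d_\Sigma:=\operatorname{dist}(\cdot,\Sigma),\qquad d_E:=\min\{1,\operatorname{dist}(\cdot,E)\}.
\]

\begin{lemma}\label{geom}
We have $\mathcal H^{d-1}(\Sigma)<\infty$ and, for $0<t\le\eps<1$,
\begin{equation}\label{vol}
m_0(d_\Sigma\le t)\le Ct,\qquad m_0(d_E\le\eps)\le C\eps^2,\qquad m_0(d_\Sigma\le t,\ d_E\le\eps)\le C\eps t .
\end{equation}
In particular, $1/d_E\in L^1(m_0)$. On $\Om\setminus\Sigma$, the minimizer $q(z)$ is smooth and $|Dq|\le C/d_E$.
\end{lemma}

\begin{proof}
A global minimizer $\omega$ of $\omega^4+\alpha\omega^2+\beta\omega$ satisfies $\beta\omega\le0$ and $4\omega^3+2\alpha\omega+\beta=0$. Hence $\alpha\ge-2\omega^2$; this also holds if $\omega=0$. For small $(\alpha,\beta)$, the second derivative at $\omega$ therefore satisfies
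\begin{equation}\label{cusp}
12\omega^2+2\alpha\ \ge\ 4\omega^2+2|\alpha|\ \ge\ \max\{|\alpha|,|\beta|\}.
\end{equation}
The minimizer is unique unless $\beta=0>\alpha$, in which case there are two.

By compactness it suffices to argue near one point $x_0$. Let $\bar v_\ell(x)$ be the minimum of the $\ell$-th normal form. It equals $v_\ell$, plus a Lipschitz function of $(\alpha_\ell,\beta_\ell)$ in the case of a cusp. Complete the functions in Definition \ref{stable}(ii) to a coordinate system, and then replace $v_\ell-v_1$ by $\bar v_\ell-\bar v_1$. This gives a bi-Lipschitz chart. In it, $\Sigma$ lies in the union of the hyperplanes $\{\bar v_\ell=\bar v_{\ell'}\}$ and $\{\beta_\ell=0\}$, and $E$ lies in finitely many subspaces of codimension two. Thus $E$ is covered by $C\eps^{2-d}$ balls of radius $\eps$, and the part of $\Sigma$ in any ball of radius $3\eps$ is covered by $C(\eps/t)^{d-1}$ balls of radius $t$. The estimates on the measures follow.

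If the minimizer at $z\in\Om\setminus\Sigma$ comes from a normal form of the first kind, then $Dq$ is bounded. If it comes from the cusp $\ell$, then $|Dq(z)|\le C/(|\alpha_\ell(z)|+|\beta_\ell(z)|)$ by \eqref{cusp}. In our chart, set $\alpha_\ell=\beta_\ell=0$ and keep the other coordinates of $z$. The new point is in $\Om$ and $\bar v_\ell$ is still minimal there, so it belongs to $E$. Hence $d_E(z)\le C(|\alpha_\ell(z)|+|\beta_\ell(z)|)$.
\end{proof}

Let $\YY$ be the set of pairs $y=(x,\nu)$, where $x\in\Sigma^\circ$ and $\nu$ is one of the two unit normals at $x$. Let $\sigma$ be the measure on $\YY$ equal to $m_0(x)\dd\mathcal H^{d-1}(x)$ on each of the two sides. Of the two optimal paths from $x$, let $\gamma_y$ be the one that stays optimal on the side into which $\nu$ points, and let $\gamma'_y$ be the other. Define
\[
b(y):=A(\gamma_y')-A(\gamma_y),\qquad c(y):=\frac{\nabla_hJ(\gamma_y,0)-\nabla_hJ(\gamma'_y,0)}{|p(\gamma_y)-p(\gamma'_y)|}.
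\]
Both are continuous maps from $\YY$ to $H$ and change sign with $\nu$. The next result transports the whole picture from $h=0$ to nearby $h$. It shows that $\ip{c(y)}h$ is, to first order, the displacement of the shock in the direction $\nu$.

\begin{proposition}\label{triv}
For each $\eps_0>0$ there are a ball $\mathbb B\subset H$ centered at $0$ and smooth maps $\Psi:\Om\times\mathbb B\to\Om$ and $\hat\Theta:\Om\times\RR^{d'}\times\mathbb B\to H$ with the following properties.

{\rm(i)} Each $\Psi_h:=\Psi(\cdot,h)$ is a diffeomorphism of $\Om$, and $\Psi_0$ is the identity. The maps $\Psi$, $\hat\Theta$ and $(x,h)\mapsto\Psi_h^{-1}(x)$ have bounded derivatives up to order four.

{\rm(ii)} For all $z$ and $h$, there is a bijection $q\mapsto\gamma$ from the minimizers at $z$ onto $\cS(\Psi_h(z),h)$ such that $A(\gamma)=\hat\Theta(z,q,h)$.

{\rm(iii)} The field $V(z):=D_h\Psi(z,0)$ is bounded independently of $\eps_0$ and vanishes where $d_\Sigma\ge\eps_0$. For $y=(x,\nu)\in\YY$, we have $V(x)^*\nu=c(y)$.
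\end{proposition}

\begin{proof}
We look for smooth fields $V(x,h)$, $Y(x,q,h)$ and $U(x,h)$ of bounded linear maps from $H$ to $\RR^d$, $\RR^{d'}$ and $\RR$, with $V$ tangent to $\partial\Omega$, such that
\begin{equation}\label{homol}
D_h\cJ+D_x\cJ\,V+D_q\cJ\,Y=U
\end{equation}
near $\mathcal M\times\{0\}$. Here $\mathcal M$ is the compact set of pairs $(z,q)$ with $z\in\Om$ and $q$ a minimizer at $z$. We use the division theorem with a parameter $\lambda$ in a Banach space \cite{Mic}: if $\phi(\omega,\lambda)$ is a smooth real germ at the origin and $\phi(\cdot,0)$ vanishes to order exactly $n$, then every smooth real germ is a smooth multiple of $\phi$ plus $\sum_{l<n}r_l(\lambda)\omega^l$, with smooth $r_l$.

Fix $x_0$ and work near $(x_0,q_\ell,0)$ in the variables $(\omega,\omega')$; this change of variables only affects $Y$. Take $\partial_{\omega'}\cJ$ as a coordinate in place of $\omega'$. By Taylor's formula, a germ agrees with its restriction to $\{\partial_{\omega'}\cJ=0\}$ modulo the components of $\partial_{\omega'}\cJ$. We divide this restriction by that of $\partial_\omega\cJ$, which equals $2\omega$ or $4\omega^3$ when $(x,h)=(x_0,0)$. So, modulo the components of $D_q\cJ$, every germ is a polynomial in $\omega$ of degree $0$ or at most $2$, respectively, with coefficients smooth in $(x,h)$. The same holds for the vector-valued germ $D_h\cJ$: divide $D_h\cJ\,u$, with $u\in H$ as a further parameter, and differentiate at $u=0$.

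At $(x_0,0)$, the remainder of $\nabla_x\cJ$ is $\nabla v_\ell$ or $\nabla v_\ell+\omega\nabla\beta_\ell+\omega^2\nabla\alpha_\ell$. Equating coefficients for all $\ell$ thus reduces \eqref{homol} to a finite linear system for $(V,U)$ with smooth coefficients. If $x_0\in\partial\Omega$, we add the equation $D\psi_\Omega V=0$. At $(x_0,0)$, the rows of the system are $(\nabla v_\ell,-1)$, $(\nabla\alpha_\ell,0)$, $(\nabla\beta_\ell,0)$ and $(\nabla\psi_\Omega,0)$. They are independent, so there is a smooth local solution. A partition of unity in $x$ yields a solution near $\mathcal M\times\{0\}$. Away from $\Sigma$ there is also a solution with $V=0$. Combining the two by a cutoff in $x$, we make $V$ vanish where $d_\Sigma\ge\eps_0$, without increasing its norm.

For small $h$, solve $\dot x=V(x,\tau h)h$ and $\dot q=Y(x,q,\tau h)h$ for $\tau\in[0,1]$, starting from $(z,q)$ in a small neighborhood $\mathcal U$ of $\mathcal M$. Call the endpoint $(\Psi(z,h),\Xi(z,q,h))$. By \eqref{homol}, the difference
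\[
\cJ(\Psi(z,h),\Xi(z,q,h),h)-\cJ(z,q,0)
\]
does not depend on $q$. Since $\cS$ has closed graph, for small $h$ the image of $\mathcal U$ contains all pairs $(x,q)$ with $x\in\Om$ and $q$ minimizing $\cJ(x,\cdot,h)$. So $\Xi(z,\cdot,h)$ maps minimizers bijectively onto minimizers. This gives (ii), with $\hat\Theta:=A(\gamma[\Psi,\Xi,h])$ cut off away from $\mathcal M$. The bounds in (i) hold on a small enough ball, by compactness of $\mathcal M$.

Finally, evaluate \eqref{homol} at the two minimizers at $x\in\Sigma^\circ$ and subtract. Since $p(\gamma'_y)-p(\gamma_y)$ is a positive multiple of $\nu$, we obtain $V(x)^*\nu=c(y)$.
\end{proof}

\subsection{The linearized best reply map}
Let $m_*$ have stable shocks. For $z\in\Om\setminus\Sigma$ put
\[
\Theta(z,h):=\hat\Theta(z,q(z),h),\qquad\theta(z):=\Theta(z,0),\qquad\pi(z):=D_h\Theta(z,0),
\]
and let $k(z)$ be the derivative of $h\mapsto A(\cS(z,h))$ at $0$. Then $\int\theta\dd m_0=0$. The $h$-derivatives of $\Theta$ up to order four are bounded, while $D_z\Theta$ and $D_zD_h\Theta$ are bounded by $C/d_E$. By Proposition \ref{triv}(ii), $\pi=k+D\theta\,V$. Hence $\|k\|\le C/d_E$, and we may define
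\[
K_a:=\int_{\Omega\setminus\Sigma}k\dd m_0,\qquad K_s:=\frac12\int_\YY b\otimes c\dd\sigma,\qquad K:=K_a+K_s .
\]
The operator $K_s$ is of trace class, because $b$ and $c$ are bounded and $\sigma$ is finite. The operator $K_a$ is compact. Indeed, by the linearized Euler--Lagrange equation, $k(z)u$ is a bounded linear function of
\[
\big(D_{\mathsf a}\partial_xF\,u(\cdot),\ D_{\mathsf a}\partial_xG\,u(T)\big)\in L^2((0,T);\RR^d)\times\RR^d,
\]
and this pair converges strongly when $u$ converges weakly in $H$.

\begin{definition}\label{regular}
The equilibrium $m_*$ is \emph{regular} if it has stable shocks and both $I-K_a$ and $I-K$ are invertible.
\end{definition}

We shall need a second decomposition of $K$. Let
\[
\rho(z,h):=\frac{m_0(\Psi_h(z))\det D\Psi_h(z)}{m_0(z)},\qquad s(z):=\nabla_h\rho(z,0),
\]
so that $m_0\ip su=\operatorname{div}(m_0Vu)$. Set
\[
P:=\int\pi\dd m_0,\quad M:=\int D\theta\,V\dd m_0,\quad Q:=\int\theta\otimes s\dd m_0,\quad\mathcal I:=\int s\otimes s\dd m_0 .
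\]
The last three operators are of trace class. Differentiating $\int\rho(\cdot,h)\dd m_0=1$ gives
\begin{equation}\label{fisher}
\int s\dd m_0=0,\qquad\int D_h^2\log\rho(\cdot,0)\dd m_0=-\mathcal I .
\end{equation}

\begin{lemma}\label{ops}
We have $P=K_a+M$, $K_s=M+Q$ and $DR(0)=P+Q=K$. If $m_*$ is regular, then it is isolated among the Lagrangian equilibria, and $I-P$ is invertible for small $\eps_0$.
\end{lemma}

\begin{proof}
The first identity is clear. For $u\in H$, the divergence theorem gives
\[
(M+Q)u=\int_{\Omega\setminus\Sigma}\sum_l\partial_l\big(m_0(Vu)_l\,\theta\big)\dd z=-\int_\YY A(\gamma_y)\ip{c(y)}u\dd\sigma(y)=K_su .
\]
There is no flux through $\partial\Omega$, since $V$ is tangent to it. The set $E$ is removed by a cutoff at distance $\eps$, whose gradient has integral $O(\eps)$ by \eqref{vol}. The last equality uses the symmetry $\nu\mapsto-\nu$.

A change of variables gives $R(h)=\int\Theta(\cdot,h)\rho(\cdot,h)\dd m_0$. So $R$ is $C^1$ near $0$ and $DR(0)=P+Q$. If $I-K$ is invertible, $0$ is an isolated fixed point. Finally, $\|M\|\le C\int_{\{d_\Sigma<\eps_0\}}d_E^{-1}\dd m_0$ with $C$ independent of $\eps_0$, and this tends to zero with $\eps_0$.
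\end{proof}

The next statement shows that regularity is not exceptional. Its first step is the usual classification of singularities of a minimum function \cite{Bry}, carried out with perturbations of the terminal cost only.

\begin{proposition}\label{dense}
Let $d\le3$ and let $m_*$ be any Lagrangian equilibrium. There are numbers $\lambda_n\to1$ and functions $f_n(t,x)$ and $g_n(x)$, tending to zero uniformly with all their $x$-derivatives, such that the game with couplings $\lambda_nf+f_n$ and $\lambda_ng+g_n$ has a regular equilibrium $m_n$, and $m_n\to m_*$.
\end{proposition}

\begin{proof}
Add to the terminal cost in $J(\cdot,0)$ a small polynomial $\phi$ of a fixed large degree, cut off outside a large ball. We claim that conditions (i) and (ii) of Definition \ref{stable} then hold for almost every $\phi$.

An optimal path is determined by its endpoint, through the transversality condition. For the same reason, a null vector of the Hessian of $\cJ$ at a minimizer, which is a Jacobi field, vanishes if its endpoint does. By the splitting lemma, near a minimizer the cost therefore reads $\jmath_\ell(x,x')+\phi(x')+|q'|^2$, where $x'$ is the endpoint and $\jmath_\ell$ does not depend on $\phi$. If the degree is large, the $5$-jets of $\phi$ at any $r\le5$ distinct points can be prescribed. So the map that sends $(\phi,x,x_1',\dots,x'_r)$ to the $5$-jets of $\jmath_\ell(x,\cdot)+\phi$ at $x'_\ell$, $\ell\le r$, is a submersion. This remains true with $x$ restricted to $\partial\Omega$. Apply the parametric transversality theorem \cite[Chapter II]{GG} in countably many charts. For almost every $\phi$, the map of $(x,x'_1,\dots,x_r')$ is transversal to the strata defined by the conditions that we now count.

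Criticality gives as many equations as there are variables $x'_\ell$. Equality of the $r$ values adds $r-1$ equations. A minimum of corank one adds two, since the second and third derivatives of the reduced function of one variable vanish. If the fourth derivative also vanishes, then so does the fifth, which makes four. At a minimum of corank at least two, the cubic form vanishes on the kernel, which makes at least $3+4$ equations. Since $x$ has at most three components, $r\le4$, and each minimizer is either nondegenerate or of corank one with positive fourth derivative. The Morse lemma and the versality of $\omega^4+\alpha\omega^2+\beta\omega+v$ \cite{AGV} give (i). In these normal forms, transversality is exactly (ii). The claim is proved.

Let $m'$ be the law of the optimal paths for the perturbed cost. Then $m'\to m_*$ as $\phi\to0$. Consider the couplings
\[
f(t,x,e_t\sharp m_*)+\lambda\big[f(t,x,\mu)-f(t,x,e_t\sharp m')\big],\qquad
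g(x,e_T\sharp m_*)+\phi(x)+\lambda\big[g(x,\mu)-g(x,e_T\sharp m')\big].
\]
For each $\lambda$, the measure $m'$ is an equilibrium of this game and has stable shocks. Its operators $K_a$ and $K$ are $\lambda$ times fixed compact operators. It is therefore regular for all $\lambda$ outside a discrete set.
\end{proof}

\section{Convergence of the number of Nash equilibria}\label{count}

In this section $m_*$ is regular. Let $\mathcal O\subset\mathcal P(\Gamma)$ be a closed neighborhood of $m_*$ that contains no other Lagrangian equilibrium. Let $Z_N$ be the number of Nash equilibria at $X^N$ whose empirical measure $\frac1N\sum_i\delta_{\gamma_i}$ belongs to $\mathcal O$.

To describe the limit, let $\Pi=\sum_j\delta_{(w_j,y_j)}$ be a Poisson process on $(0,\infty)\times\YY$ with intensity $\mathrm dw\otimes\sigma$. For a finite set $S$ of indices, put $u_S:=(I-K_a)^{-1}\sum_{j\in S}b(y_j)$. Call $S$ \emph{consistent} if
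\begin{equation}\label{consistent}
w_j<\ip{c(y_j)}{u_S-b(y_j)}\ \text{ for }j\in S,\qquad w_j>\ip{c(y_j)}{u_S}\ \text{ for }j\notin S .
\end{equation}
Let $Z^*$ be the number of consistent sets. The empty set is consistent, so $Z^*\ge1$. An atom stands for a player who, in a given equilibrium, starts at distance $w_j/N$ from a shock. Condition \eqref{consistent} says that another equilibrium results if the players in $S$ switch trajectories and all the others adjust continuously.

\begin{theorem}\label{main}
Assume {\bf(A)}, let $m_*$ be a regular Lagrangian equilibrium, and define $\Lambda$ by \eqref{Lambda}. Then $Z^*$ is almost surely finite, and $Z_N$ converges in law to a finite random variable $Z$ with
\begin{equation}\label{law}
\PP(Z=n)=\frac\Lambda n\,\PP(Z^*=n)\qquad\forall\,n\ge1 .
\end{equation}
In particular $\EE[Z]=\Lambda$, and
\[
p_*:=\lim_{N\to\infty}\PP(Z_N\ge1)=\Lambda\,\EE[1/Z^*]\qquad\text{satisfies}\qquad0<p_*\le\Lambda .
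\]
\end{theorem}

\begin{remark}
If $\Sigma=\emptyset$, then $Z=1$. If $K_a$ is Hilbert--Schmidt, then $\Lambda=|\det_2(I-K_a)/\det_2(I-K)|$, where $\det_2$ is the Carleman--Fredholm determinant.
\end{remark}

The proof occupies the next four subsections. We fix $\eps_0$ so that $I-P$ is invertible. We write $z=(z_1,\dots,z_N)$. When $z$ is random and nothing else is said, its law is $m_0^{\otimes N}$. Put
\[
\xi_N(z):=N^{-1/2}\sum_i\theta(z_i),\qquad\zeta_N(z):=N^{-1/2}\sum_is(z_i).
\]
By the central limit theorem in Hilbert space, $(\xi_N,\zeta_N)$ converges in law to a centered Gaussian pair $(\xi,\zeta)$, with $\EE[\xi\otimes\zeta]=Q$ and $\EE[\zeta\otimes\zeta]=\mathcal I$. We freely use the law of large numbers for Bochner integrable functions. In particular, almost surely,
\begin{equation}\label{lln}
\frac1N\sum_ik(z_i)\to K_a,\qquad\frac1N\sum_i\frac{\one_{\{d_\Sigma(z_i)\le\eps\}}}{d_E(z_i)}\to\int_{\{d_\Sigma\le\eps\}}\frac{\mathrm dm_0}{d_E}\quad\text{for all rational }\eps>0 .
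\end{equation}
The last integral tends to zero with $\eps$.

\subsection{Location of the equilibria}
Consider first a single player, with $z\in\Omega\setminus\Sigma$ and $x=\Psi_h(z)$. Let $|\delta|\le t$. By Proposition \ref{triv}, her best replies to $h+\delta$ correspond to the minimizers at $z':=\Psi_{h+\delta}^{-1}(x)$. There is a constant $C_1\ge\sup\|V\|$ such that the following holds as $(h,t)\to0$.
\begin{itemize}
\item[(R1)] We have $|z'-z|\le C_1t$ and $z'=z-V(z)\delta+o(t)$, uniformly in $z$ and $\delta$.
\item[(R2)] If $d_\Sigma(z)>2C_1t$, then $z'\notin\Sigma$ and $d_E(z')\ge d_E(z)/2$. The best reply is thus unique, and $A(\cS(x,h+\delta))=\Theta(z',h+\delta)$. The derivative of this expression in $\delta$ is bounded by $C/d_E(z)$, and it tends to $k(z)$ uniformly on each set $\{d_\Sigma\ge\eps\}$.
\end{itemize}

Let $\bar z$ be a Borel choice of a point of $\Sigma$ nearest to $z$, and let $y(z):=(\bar z,(z-\bar z)/d_\Sigma(z))$. On $[0,\infty)\times\Sigma\times S^{d-1}$, consider the random measures
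\[
\Pi_{N,t}:=\frac1{Nt}\sum_i\delta_{(d_\Sigma(z_i)/t,\,y(z_i))},
\]
taken to be zero if $\Sigma=\emptyset$. Their mean does not depend on $N$, and it converges vaguely to $\mathrm dw\otimes\sigma$ as $t\to0$. To see this, use tubular coordinates on $\{d_E>\eps\}$ and \eqref{vol} on the complement.

\begin{lemma}\label{meso}
Let $C_0>0$, and let $t_N\le\eps_N$ satisfy $\eps_N\to0$ and $Nt_N\to\infty$. There are random variables $\Delta_N=\Delta_N(z)$, tending to zero in probability, such that
\[
\Big|\frac1N\sum_i\big(A(\gamma_i')-\Theta(z_i,h_i)\big)-K\delta\Big|\le\Delta_N\,(|\delta|+t_N)
\]
for all choices of $|h_i|\le\eps_N$, $|\delta|\le\eps_N$, $|\delta_i-\delta|\le C_0/N$ and $\gamma'_i\in\cS(\Psi_{h_i}(z_i),h_i+\delta_i)$.
\end{lemma}

\begin{proof}
Let $\Delta_N$ be the best constant. If $\chi$ is continuous with compact support, the variance of $\int\chi\dd\Pi_{N,t}$ is at most $C/(Nt)$, by \eqref{vol}. The sum of these variances over dyadic $t\in[t_N,2\eps_N]$ tends to zero. So every subsequence has a further one along which, almost surely, $\Pi_{N,t}\to\mathrm dw\otimes\sigma$ vaguely, uniformly over these $t$. Fix a realization for which this and \eqref{lln} hold. It suffices to show that $\Delta_N\to0$.

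Make any admissible choice for each $N$, and let $t$ be dyadic with $t/2<\max\{|\delta|,t_N\}\le t$. Passing to a subsequence, assume that $\delta/t$ converges weakly to some $u$. The set $\{V(x):x\in\Om\}$ is a compact family of operators of finite rank, and $|\delta_i-\delta|=o(t)$. Hence (R1), with $C_1$ slightly enlarged, gives
\[
z_i'=z_i-tV(z_i)u+o(t)\qquad\text{uniformly in }i .
\]
Write $D_i:=A(\gamma'_i)-\Theta(z_i,h_i)$.

Consider the indices with $d_\Sigma(z_i)>2C_1t$. By (R2), $|D_i|\le Ct/d_E(z_i)$, and $D_i=k(z_i)\delta+o(t)$ uniformly on $\{d_\Sigma\ge\eps\}$. By \eqref{lln}, these indices contribute $K_a\delta/t+o(1)$ to $\frac1{Nt}\sum_iD_i$.

For the other indices, $D_i$ is bounded. Suppose that, along a sequence of such indices, $(d_\Sigma(z_i)/t,y(z_i))$ tends to $(w,y)$, with $y\in\YY$ and $w\ne\ip{c(y)}u$. The signed distance from $z'_i$ to $\Sigma$, counted positively on the side of $z_i$, is then $t(w-\ip{c(y)}u+o(1))$. Therefore $D_i\to b(y)\one_{\{w<\ip{c(y)}u\}}$. The points $(w,y)$ that we excluded form a null set for $\mathrm dw\otimes\sigma$. By the convergence of $\Pi_{N,t}$, the contribution of these indices tends to
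\[
\int_\YY b(y)\,\ip{c(y)}u_+\dd\sigma(y)=K_su .
\]
Since $K_s$ is compact, $K_su=K_s\delta/t+o(1)$. This completes the proof.
\end{proof}

Let $\mathcal E_N(x)$ be the set of Nash equilibria at $x\in\Om^N$ with $|\bar h|\le N^{-1/4}$.

\begin{lemma}\label{locate}
With probability tending to one, $\mathcal E_N(X^N)$ is the set of equilibria counted by $Z_N$. Uniformly over this set,
\begin{equation}\label{clt}
\sqrt N\,\bar h=(I-K)^{-1}\xi_N(X^N)+o_\PP(1).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{limit}, there is a deterministic sequence $\eps_N\to0$, with $\eps_N\ge N^{-1/4}$, such that with probability tending to one the equilibria counted by $Z_N$ are those with $|\bar h|\le\eps_N$. Apply Lemma \ref{meso} to such an equilibrium, with $z=X^N$, all base points $h_i$ equal to $0$, $\delta=\bar h$, $\delta_i=\bar h-A(\gamma_i)/(N-1)$ and $t_N=N^{-3/4}$. We get
\[
\big|(I-K)\bar h-N^{-1/2}\xi_N(X^N)\big|\le(\Delta_N+1/N)(|\bar h|+N^{-3/4}).
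\]
This implies \eqref{clt}. In particular $|\bar h|\le N^{-1/4}$ for all these equilibria, with probability tending to one.
\end{proof}

\subsection{A change of variables}
Let $\cG_N$ be the open set of $z\in(\Omega\setminus\Sigma)^N$ such that
\begin{gather}
\Big\|\frac1N\sum_i\pi(z_i)-P\Big\|<\frac1{2\|(I-P)^{-1}\|},\qquad|\xi_N(z)|<N^{1/8},\label{G1}\\
\frac1N\sum_i\frac1{d_E(z_i)}<3\int\frac{\mathrm dm_0}{d_E},\qquad\min_id_E(z_i)>N^{-2/3}.\label{G2}
\end{gather}
By \eqref{vol}, $m_0^{\otimes N}(\cG_N)\to1$. For $z\in\cG_N$ consider the system
\begin{equation}\label{planted}
h_i=\frac1{N-1}\sum_{j\ne i}\Theta(z_j,h_j),\qquad i=1,\dots,N .
\end{equation}
Unlike \eqref{nash}, this system is smooth in the unknowns.

Give $H^N$ the maximum norm. Suppose that $l_1,\dots,l_N$ are operators on $H$ with mean $\bar l$, and that $I-\bar l$ is invertible. Then
\begin{equation}\label{inverse}
(u_i)_i\mapsto\Big(u_i-\frac1N\sum_jl_ju_j\Big)_i\quad\text{has the inverse}\quad(u_i)_i\mapsto\Big(u_i+(I-\bar l\,)^{-1}\frac1N\sum_jl_ju_j\Big)_i .
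\end{equation}
The derivative of the difference of the two sides of \eqref{planted} is of this form, with $l_j=\pi(z_j)$, up to an error $O(1/N+\max_j|h_j|)$. By \eqref{G1} and the contraction principle, for large $N$ the system has a unique solution in a ball whose radius is independent of $N$ and $z$. This solution is smooth in $z$, and $\max_i|h_i|\le C(N^{-1/2}|\xi_N|+N^{-1})$. Define
\[
T_N(z):=(\Psi(z_i,h_i))_{i\le N},\qquad\bar h:=\frac1{N-1}\sum_j\Theta(z_j,h_j),\qquad\eta_N(z):=\sqrt N\,\bar h .
\]
If $x=T_N(z)$, then Proposition \ref{triv} and \eqref{nash} show that $(\cS(x_i,h_i))_i$ belongs to $\mathcal E_N(x)$. This equilibrium determines the $h_i$, and hence $z$. We have thus defined an injection from $T_N^{-1}(x)$ into $\mathcal E_N(x)$.

\begin{lemma}\label{onto}
With probability tending to one, this injection is a bijection for $x=X^N$.
\end{lemma}

\begin{proof}
Take an element of $\mathcal E_N(X^N)$. Put $z_i:=\Psi_{h_i}^{-1}(X_i)$, and let $q_i$ be the minimizer at $z_i$ that corresponds to $\gamma_i$. We must show that $z\in\cG_N$. All the following estimates are uniform over $\mathcal E_N(X^N)$.

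By \eqref{clt}, both $\max_i|h_i|$ and $\max_i|z_i-X_i|$ are $O_\PP(N^{-1/2})$. Since $D_h\hat\Theta$ is bounded and $\pi$ is continuous off $\Sigma$, the mean of the operators $D_h\hat\Theta(z_i,q_i,0)$ tends to $P$ in probability. By \eqref{nash}, the mean of the vectors $\hat\Theta(z_i,q_i,0)$ is $O_\PP(N^{-1/2})$. This gives \eqref{G1}, with $q_i$ in place of $q(z_i)$.

Let $\tilde h_i:=(I-K)^{-1}\frac1N\sum_{j\ne i}\theta(X_j)$, replaced by $0$ if it is not in $\mathbb B$, and let $\tilde z_i:=\Psi_{\tilde h_i}^{-1}(X_i)$. Since $\tilde h_i$ is independent of $X_i$, the law of $\tilde z_i$ is at most $Cm_0$. So \eqref{vol} gives
\[
\PP\big(\min_id_E(\tilde z_i)\le\eps N^{-1/2}\big)\le C\eps^2 .
\]
By \eqref{clt}, $\max_i|z_i-\tilde z_i|=o_\PP(N^{-1/2})$. Hence $\max_i1/d_E(z_i)=O_\PP(N^{1/2})$. By \eqref{vol} again, $d_E(z_i)\ge d_E(X_i)/2$ for all but $O_\PP(1)$ indices. These two facts give \eqref{G2}.

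Almost surely no $z_i$ lies on $\partial\Omega$, since no $X_i$ does. It remains to exclude $z_i\in\Sigma^\circ$. Cover $\Omega\setminus E$ by countably many open sets, on each of which the minimizers lie on one or two smooth branches of critical points. Choose one set and one branch for each player, and use these branches in place of $q(\cdot)$. On the open set where \eqref{G1} holds, system \eqref{planted} again defines a smooth map $z\mapsto x$. This map sends the null set $\{z:z_i\in\Sigma\text{ for some }i\}$ to a null set. There are countably many choices, so almost surely $X^N$ avoids all these images.
\end{proof}

For $z\in\cG_N$ and $x=T_N(z)$, put
\[
W_N(z):=|\det DT_N(z)|\prod_i\frac{m_0(x_i)}{m_0(z_i)} .
\]
All functions defined on $\cG_N$ are extended by zero. By the area formula, for measurable $\mathcal F\ge0$,
\begin{equation}\label{area}
\EE\Big[\sum_{z\in T_N^{-1}(X^N)}\mathcal F(z)\Big]=\int W_N\,\mathcal F\dd m_0^{\otimes N}.
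\end{equation}

\begin{lemma}\label{weight}
Let $\Lambda_0:=e^{-\tr K_s}|\det(I+(I-P)^{-1}M)|$. Under $m_0^{\otimes N}$,
\[
\eta_N=(I-P)^{-1}\xi_N+o_\PP(1),\qquad W_N=\Lambda_0\exp\Big(\ip{\zeta_N}{\eta_N}-\tfrac12\ip{\mathcal I\eta_N}{\eta_N}\Big)+o_\PP(1).
\]
For each $r$, the variables $W_N\one_{\{|\eta_N|\le r\}}$ are uniformly integrable.
\end{lemma}

\begin{proof}
The first statement follows by expanding $\Theta(z_j,\cdot)$ to first order in the definition of $\bar h$. For the rest we work on $\cG_N\cap\{|\eta_N|\le r\}$, with constants depending on $r$. An index $i$ on $\Theta$ or $\Psi$ denotes evaluation at $(z_i,h_i)$. We have $h_i=\bar h-\Theta_i/(N-1)$. Taylor's formula therefore gives
\begin{multline}\label{like}
\sum_i\log\rho(z_i,h_i)=\ip{\zeta_N}{\eta_N}-\frac1N\sum_i\ip{s(z_i)}{\theta(z_i)}\\
+\frac1{2N}\sum_iD_h^2\log\rho(z_i,0)(\eta_N,\eta_N)+O(N^{-1/2}).
\end{multline}
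By \eqref{fisher}, this equals $\ip{\zeta_N}{\eta_N}-\tr Q-\frac12\ip{\mathcal I\eta_N}{\eta_N}+o_\PP(1)$.

We now compute the Jacobian. Put
\[
B_i:=\Big(I+\frac{D_h\Theta_i}{N-1}\Big)^{-1},\qquad P_N:=\frac1{N-1}\sum_iB_iD_h\Theta_i,\qquad\mathsf C_i:=D_z\Psi_i-\frac{D_h\Psi_i\,B_i\,D_z\Theta_i}{N-1}.
\]
Differentiating \eqref{planted}, we find $\mathrm dh_i=B_i\big(\mathrm d\bar h-\frac1{N-1}D_z\Theta_i\dd z_i\big)$. Hence
\[
(I-P_N)\dd\bar h=\frac1{N-1}\sum_jB_jD_z\Theta_j\dd z_j,\qquad\mathrm dx_i=\mathsf C_i\dd z_i+D_h\Psi_i\,B_i\dd\bar h .
\]
Moreover,
\[
(D_z\Psi_i)^{-1}\mathsf C_i=I_d-\frac1NV(z_i)D\theta(z_i)+O\big(N^{-3/2}/d_E(z_i)\big).
\]
By \eqref{G2}, the deviations of these matrices from $I_d$ are $O(N^{-1/3})$, and the sum of their norms is bounded. Sylvester's determinant identity now yields
\[
\frac{\det DT_N}{\prod_i\det D_z\Psi_i}=\exp\Big(-\frac1N\sum_i\tr\big(D\theta(z_i)V(z_i)\big)+O(N^{-1/3})\Big)\det\big(I+(I-P_N)^{-1}M_N\big),
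\]
where
\[
M_N:=\frac1{N-1}\sum_iB_iD_z\Theta_i\,\mathsf C_i^{-1}D_h\Psi_i\,B_i=\frac1N\sum_iD\theta(z_i)V(z_i)+O(N^{-1/3}).
\]
The last estimate holds in trace norm, since each term has rank at most $d$. By \eqref{G1} and \eqref{G2}, the ratio of determinants is bounded. By the law of large numbers, it tends in probability to $e^{-\tr M}\det(I+(I-P)^{-1}M)$. Together with \eqref{like} and $M+Q=K_s$, this proves the formula for $W_N$.

The same estimates show that $W_N\le Ce^{r|\zeta_N|}$. Since $s$ is bounded and centered, the bounded differences inequality gives $\sup_N\EE[e^{2r|\zeta_N|}]<\infty$. Uniform integrability follows.
\end{proof}

\subsection{The equilibria that accompany a given one}
For $z\in\cG_N$, let $Z_N^*(z)$ be the cardinality of $\mathcal E_N(T_N(z))$.

\begin{lemma}\label{micro}
The variable $Z^*$ is almost surely finite. Under $m_0^{\otimes N}$, the triple $(\xi_N,\zeta_N,Z_N^*)$ converges in law to $(\xi,\zeta,Z^*)$, with $Z^*$ independent of $(\xi,\zeta)$.
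\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\chi\ge0$ be continuous with compact support, and let $\phi:=\ip u\theta+\ip{u'}s$ with $u,u'\in H$. Then
\[
\int e^{\mathrm i\phi/\sqrt N-\chi(Nd_\Sigma,\,y)}\dd m_0=1-\frac1N\Big(\frac12\int\phi^2\dd m_0+\iint(1-e^{-\chi})\dd w\dd\sigma\Big)+o(1/N),
\]
because the cross term is $O(N^{-3/2})$ by \eqref{vol}. Taking $N$-th powers and using tightness, we see that $(\xi_N,\zeta_N,\Pi_{N,1/N})$ converges in law to $(\xi,\zeta,\Pi)$, with $\Pi$ independent of $(\xi,\zeta)$.

\emph{Step 2.} Let $x=T_N(z)$, and let $h_i$ and $\bar h$ be given by \eqref{planted}. Take any element of $\mathcal E_N(x)$, denote its quantities \eqref{nash} by $h'_i$ and $\bar h'$, and put $\delta:=\bar h'-\bar h$. Lemma \ref{meso}, with $\delta_i=h_i'-h_i$ and $\eps_N=2N^{-1/4}$, gives
\[
|(I-K)\delta|\le(\Delta_N+1/N)(|\delta|+t_N).
\]
So, with probability tending to one, $|\delta|\le t_N$ throughout $\mathcal E_N(x)$. This holds however slowly $Nt_N$ tends to infinity. Therefore
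\begin{equation}\label{tight}
\sup_{\mathcal E_N(x)}N|\delta|=O_\PP(1).
\end{equation}

\emph{Step 3.} Let $Z_N^r$ count the elements of $\mathcal E_N(x)$ with $N|\delta|\le r$, and let $Z^r$ count the consistent sets with $|u_S|\le r$. The latter number is finite, since $b$ and $c$ are bounded. We take $r$ outside a countable set, so that almost surely $|u_S|\ne r$ for every finite $S$. By Skorokhod's theorem, we may assume that the convergences in Step 1 and in \eqref{lln} hold almost surely, and that $z\in\cG_N$ eventually. We claim that $Z_N^r=Z^r$ for large $N$.

Put $u_i:=N(h'_i-h_i)$ and $r':=r+4\sup_{\mathcal K}|A|+1$. If $N|\delta|\le r$, then $|u_i|\le r'-1$ for all $i$. Call player $i$ \emph{critical} if $Nd_\Sigma(z_i)\le2C_1r'$. For large $N$, the critical players correspond one to one to the atoms of $\Pi$ with $w_j\le2C_1r'$, and $(Nd_\Sigma(z_j),y(z_j))\to(w_j,y_j)$; we use the same indices for both. If $|u_S|\le r$, the remaining atoms violate the first inequality in \eqref{consistent} and satisfy the second, so they can be ignored.

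A noncritical player has a unique best reply to $h_i+u/N$ for $|u|\le r'$, by (R2). Put
\[
\Phi_i(u):=A(\cS(x_i,h_i+u/N))-\Theta(z_i,h_i).
\]
Then $\Phi_i(0)=0$ and $N\|D\Phi_i\|\le C/d_E(z_i)$, and $ND\Phi_i=k(z_i)+o(1)$ uniformly on $\{d_\Sigma\ge\eps\}$.

A critical player $j$ is close to a fixed point of $\Sigma^\circ$. Her best replies lie on two smooth branches, close to $\gamma_{y_j}$ and $\gamma'_{y_j}$. Given a set $S$ of critical players, define $\Phi_j$ as above, using the second branch if $j\in S$ and the first one otherwise. Then $\Phi_j=\one_{\{j\in S\}}b(y_j)+o(1)$ in $C^1$.

With this choice of branches, the consistency relations in \eqref{nash} become
\begin{equation}\label{frozen}
u_i=\frac N{N-1}\sum_{j\ne i}\Phi_j(u_j),\qquad i=1,\dots,N .
\end{equation}
By \eqref{lln} and \eqref{G2}, on the ball of radius $r'$ in $H^N$ the right-hand side differs by $o(1)$, in $C^1$, from the affine map
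\[
(u_i)_i\mapsto\Big(\sum_{j\in S\setminus\{i\}}b(y_j)+\frac1N\sum_jk(z_j)u_j\Big)_i .
\]
Apply \eqref{inverse} with $l_j=k(z_j)$. The inverse there is bounded uniformly in $N$, because $I-K_a$ is invertible. The affine map has a single fixed point, and it satisfies
\begin{equation}\label{ui}
u_i=u_S-\one_{\{i\in S\}}b(y_i)+o(1)\qquad\text{uniformly in }i .
\end{equation}
Hence \eqref{frozen} has at most one solution in the ball. Any such solution satisfies \eqref{ui}, and $N\delta=u_i+\frac N{N-1}\Phi_i(u_i)=u_S+o(1)$. By the contraction principle, a solution exists if $|u_S|<r$.

A solution is a Nash equilibrium exactly when every critical player uses an optimal branch. This is decided by the side of $\Sigma$ on which $z'_j=\Psi_{h'_j}^{-1}(x_j)$ lies. By (R1) and \eqref{ui}, $N$ times its signed distance to $\Sigma$ converges to
\[
w_j-\ip{c(y_j)}{u_S-\one_{\{j\in S\}}b(y_j)} .
\]
Almost surely these finitely many numbers are nonzero, since given the marks the $w_j$ have a density. So, for large $N$, the solution is an equilibrium if and only if $S$ is consistent. Distinct sets give distinct equilibria, and the claim follows.

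\emph{Step 4.} For admissible $r<r_1$, Step 3 gives
\[
\PP(Z^{r_1}\ne Z^r)\le\limsup_N\PP\Big(\sup_{\mathcal E_N(x)}N|\delta|>r\Big).
\]
Let $r_1\to\infty$ and then $r\to\infty$. By \eqref{tight}, $\PP(Z^*\ne Z^r)\to0$, so $Z^*$ is finite. By \eqref{tight} again, $\limsup_N\PP(Z_N^*\ne Z_N^r)\to0$. The lemma now follows from Steps 1 and 3.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Put $\eta:=(I-P)^{-1}\xi$ and $\tilde Q:=\EE[\eta\otimes\zeta]=(I-P)^{-1}Q$. By Lemma \ref{ops},
\[
I-\tilde Q=(I-P)^{-1}(I-K)=\big(I+(I-P)^{-1}M\big)\big(I-(I-K_a)^{-1}K_s\big).
\]
Hence $\Lambda_0/|\det(I-\tilde Q)|=\Lambda$ and $(I-\tilde Q)^{-1}\eta=(I-K)^{-1}\xi$.

Let $\varphi:H\to[0,1]$ be Lipschitz and supported in a ball of radius $r$ centered at $0$. We claim that
\begin{equation}\label{gauss}
\EE\Big[\varphi(\eta)\,e^{\ip\zeta\eta-\frac12\ip{\mathcal I\eta}\eta}\Big]=\frac{\EE\big[\varphi((I-\tilde Q)^{-1}\eta)\big]}{|\det(I-\tilde Q)|}.
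\end{equation}
Suppose first that the space has finite dimension and that $\eta$ has a density $\mathsf p$. For fixed $u$, weighting by $e^{\ip\zeta u-\frac12\ip{\mathcal Iu}u}$ shifts $\eta$ by $\tilde Qu$. So the conditional mean of this weight given $\eta=u'$ is $\mathsf p(u'-\tilde Qu)/\mathsf p(u')$, for all $u'$ by continuity. Taking $u'=u$, the left-hand side of \eqref{gauss} becomes $\int\varphi(u)\mathsf p(u-\tilde Qu)\dd u$, as required. In general, project $\eta$ and $\zeta$ on the first $n$ vectors of an orthonormal basis, add to the first projection an independent standard Gaussian vector divided by $n$, and let $n\to\infty$. The integrands on the left are dominated by $e^{r|\zeta|}$, and the compressions of $\tilde Q$ converge in trace norm. This proves \eqref{gauss}.

Now fix $n\ge1$ and apply \eqref{area} with $\mathcal F=\varphi(\eta_N)\one_{\{Z_N^*=n\}}$. By Lemmas \ref{weight} and \ref{micro} and by \eqref{gauss}, the right-hand side tends to
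\[
\Lambda\,\PP(Z^*=n)\,\EE\big[\varphi((I-K)^{-1}\xi)\big].
\]
The sum on the left-hand side never exceeds $n$, because $T_N^{-1}(x)$ injects into $\mathcal E_N(x)$. By Lemmas \ref{locate} and \ref{onto}, its expectation is
\[
n\,\EE\big[\one_{\{Z_N=n\}}\,\varphi\big((I-K)^{-1}\xi_N(X^N)\big)\big]+o(1).
\]
Take $\varphi$ equal to one on larger and larger balls. Since $(\xi_N)$ is tight, we obtain $n\,\PP(Z_N=n)\to\Lambda\,\PP(Z^*=n)$.

It remains to check that no mass escapes to infinity. With $\mathcal F=\varphi(\eta_N)$, the right-hand side of \eqref{area} is bounded in $N$. If $\varphi=1$ on a large ball, the sum on the left equals $Z_N$ with probability close to one for all large $N$. By Markov's inequality, $\limsup_N\PP(Z_N>n)\to0$ as $n\to\infty$. This proves the convergence in law and \eqref{law}. The other assertions follow by summation, since $1\le Z^*<\infty$. \qed

\begin{corollary}\label{converse}
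Assume {\bf(A)} and let $m_*$ be regular. Almost surely, there are pure Nash equilibria at $X^N$, along a random subsequence, whose empirical measures converge to $m_*$. If $p_*<1$, then almost surely also $Z_N=0$ for infinitely many $N$.
\end{corollary}

\begin{proof}
The event that $Z_N\ge1$ infinitely often has probability at least $p_*>0$. It is invariant under finite permutations of $(X_i)$, so it has probability one by the Hewitt--Savage law. Lemma \ref{limit} gives the convergence. The second assertion is proved in the same way.
\end{proof}

\section{Monotone games and explicit formulas}\label{mono}

\subsection{Monotone games}
A coupling $g$ is \emph{monotone} if $\int(g(\cdot,\mu)-g(\cdot,\mu'))\dd(\mu-\mu')\ge0$ for all $\mu,\mu'$. It is \emph{strictly monotone} if the inequality is strict for $\mu\ne\mu'$. If $g$ and all the $f(t,\cdot,\cdot)$ are monotone, the Lagrangian equilibrium is unique; see \cite{LL} and \cite[Section 4.2]{FS}. We can then take $\mathcal O=\mathcal P(\Gamma)$, so that $Z_N$ is the \emph{total} number of pure Nash equilibria.

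\begin{theorem}\label{dichotomy}
Assume {\bf(A)}, that $f$ and $g$ are monotone, and that the equilibrium has stable shocks. Then it is regular, $\ip cb\le0$ on $\YY$, and the following alternative holds.

{\rm(i)} If $\ip cb=0$ on $\YY$, then $Z\le1$. The probability that a pure Nash equilibrium exists tends to $1/|\det(I-(I-K_a)^{-1}K_s)|$.

{\rm(ii)} Otherwise, $\PP(Z\ge n)>0$ for every $n$.
\end{theorem}

\begin{proof}
Let $\lambda^\pm$ be probability measures carried by a compact set of $C^1$ paths. Apply monotonicity to the time marginals of $(1-\eps)m_*+\eps\lambda^\pm$, divide by $\eps^2$ and let $\eps\to0$. For every multiple $\lambda$ of $\lambda^+-\lambda^-$, we obtain
\begin{equation}\label{psd}
\ip{\lambda(\nabla_hJ(\cdot,0))}{\lambda(A)}\ge0 .
\end{equation}
The choice $\lambda=\delta_{\gamma'_y}-\delta_{\gamma_y}$ gives $\ip{c(y)}{b(y)}\le0$.

Let $\mathsf n$ be a finite signed measure on $\YY$, and suppose that $u=K_au+\int b\dd\mathsf n$. Put $\gamma^x:=\cS(x,0)$ and $\chi^x:=D_h\cS(x,0)u$, and consider the functional
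\[
\lambda(\psi):=\int D\psi(\gamma^x)\chi^x\dd m_0(x)+\int\big(\psi(\gamma'_y)-\psi(\gamma_y)\big)\dd\mathsf n(y).
\]
It is a limit of measures of zero mass: take difference quotients on $\{d_\Sigma\ge\eps\}$, and use $|\chi^x|\le C/d_E(x)$. So \eqref{psd} holds for it, and $\lambda(A)=u$. Take $\psi=\ip{\nabla_hJ(\cdot,0)}u$. Differentiating the optimality condition gives $D\psi(\gamma^x)\chi^x=-D^2_\gamma J(\gamma^x,0)(\chi^x,\chi^x)$. Thus \eqref{psd} reads
\begin{equation}\label{energy}
\int D^2_\gamma J(\gamma^x,0)(\chi^x,\chi^x)\dd m_0+\int|p(\gamma_y)-p(\gamma'_y)|\,\ip{c(y)}u\dd\mathsf n\le0 .
\end{equation}

Suppose that $u=(K_a+\tau K_s)u$ with $\tau\in\{0,1\}$, and take $\mathsf n=\frac\tau2\ip cu\sigma$. Both terms in \eqref{energy} are then nonnegative, and the second variation is positive definite off $\Sigma$. Hence $\chi^x=0$ a.e.\ and $\mathsf n=0$, so $u=\lambda(A)=0$. By the Fredholm alternative, $m_*$ is regular.

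In case (i), let $S$ be consistent, and take $\mathsf n=\sum_{j\in S}\delta_{y_j}$ and $u=u_S$. By \eqref{consistent}, $\ip{c(y_j)}{u_S}>0$ for $j\in S$. So \eqref{energy} forces $S=\emptyset$, and $Z^*=1$. Since $\tr K_s=0$, Theorem \ref{main} gives the result.

In case (ii), choose $y=(x,\nu)$ with $\ell:=-\ip{c(y)}{b(y)}>0$. With positive probability, the atoms of $\Pi$ with $w\le\ell$ are $n$ atoms with marks close to $(x,\nu)$ and one with mark close to $(x,-\nu)$, all with $w\in(\ell/3,2\ell/3)$. Let $S$ consist of the last atom and one of the others. Then $u_S$ is as small as we wish, so $S$ is consistent. Hence $\PP(Z^*>n)>0$, and \eqref{law} concludes the proof.
\end{proof}

\begin{remark}\label{pair}
Case {\rm(i)} includes antisymmetric pair interactions. Case {\rm(ii)} occurs whenever $\Sigma^\circ\ne\emptyset$ and $g$ is strictly monotone and affine in $\mu$, because $\gamma_y$ and $\gamma'_y$ have different endpoints.
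\end{remark}

\subsection{A single shock}
In the next statement monotonicity is not assumed.

\begin{proposition}\label{single}
Assume {\bf(A)}, let $d=1$, and let $m_*$ be regular with $\Sigma=\{x_0\}$. Put
\[
\kappa:=m_0(x_0)\ip c{(I-K_a)^{-1}b},\qquad\kappa_0:=m_0(x_0)\ip cb .
\]
Then $\Lambda=e^{-\kappa_0}/|1-\kappa|$. If $\kappa_0\ge0$, then $p_*=\Lambda/\mathsf U$ and $\PP(Z=n)=\Lambda\,\mathsf U^{-2}(1-1/\mathsf U)^{n-1}$ for $n\ge1$, where
\[
\mathsf U:=1+\sum_{l\ge1}e^{-\kappa l}\frac{(\kappa l-\kappa_0)_+^l}{l!}.
\]
\end{proposition}

\begin{proof}
The formula for $\Lambda$ holds because $K_s=m_0(x_0)\,b\otimes c$. After multiplying the $w_j$ by $m_0(x_0)$, the atoms on the two sides of $x_0$ form independent Poisson processes of rate one. Let $l$ be the number of elements of $S$ on the right, minus the number on the left. For an atom on the side $\pm$, condition \eqref{consistent} reads $w_j<\pm\kappa l-\kappa_0$ if $j\in S$, and $w_j>\pm\kappa l$ if $j\notin S$.

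Since $\kappa_0\ge0$, a consistent set lies on one side, and it is empty if $\kappa\le0$. Let $\kappa>0$. A given side carries a consistent set of size $l\ge1$ exactly when $[0,\kappa l]$ contains $l$ atoms, all below $\kappa l-\kappa_0$. The probability of this event is the $l$-th term of $\mathsf U$. By independence of increments, the sizes $l$ for which it occurs form a renewal process. Their number is therefore geometric on $\{0,1,\dots\}$, with mean $\mathsf U-1$. So $Z^*-1$ is the sum of two independent such variables, and $\PP(Z^*=n)=n\,\mathsf U^{-2}(1-1/\mathsf U)^{n-1}$. Now apply \eqref{law}.
\end{proof}

\begin{remark}
The case $\kappa=\kappa_0>0$ has the threshold structure studied in \cite{NST}. Let $\vartheta\in(0,1)$ solve $\vartheta e^{-\vartheta}=\kappa e^{-\kappa}$. Lagrange inversion gives $\mathsf U=e^{-\vartheta}/(1-\vartheta)$. Hence $p_*=1$ if $\kappa<1$, and $p_*=\frac{\vartheta(1-\vartheta)}{\kappa(\kappa-1)}$ if $\kappa>1$.
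\end{remark}

\begin{theorem}\label{example}
For every $\eps>0$ there is a game satisfying {\bf(A)}, with $d=1$, $L=\dot x^2/2$, $f=0$ and $g$ strictly monotone, for which
\[
0<\lim_{N\to\infty}\PP\big(\text{there is a pure Nash equilibrium at }X^N\big)<\eps .
\]
For this game and every $n$, the probability of having at least $n$ pure Nash equilibria has a positive limit.
\end{theorem}

\begin{proof}
Let $T=1$, $\Omega=(-1,1)$ and $m_0=1/2$. Choose a smooth function $g_0$, constant near infinity, such that $g_0(x)\ge\frac12(|x|-1)^2$ on $[-2,2]$, with equality for $\frac14\le|x|\le2$, and $g_0\ge\frac12$ outside $[-2,2]$. Choose odd smooth functions $a_1$ and $a_2$, constant near $+\infty$, with $a_1=\frac12$ on $[\frac14,\infty)$ and $a_2(x)=x-a_1(x)$ on $[-2,2]$. For $\lambda>0$ put
\[
g(x,\mu):=g_0(x)+\lambda\Big(a_1(x)\int a_2\dd\mu-a_2(x)\int a_1\dd\mu\Big).
\]
The interaction is antisymmetric, so $g$ is monotone.

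For the terminal cost $g_0$, the optimal paths from $x\in\Om$ are the segments ending at $(x\pm1)/2$, for $\pm x\ge0$. They are nondegenerate. Their terminal law $\mu_*$ is symmetric, so $g(\cdot,\mu_*)=g_0$ and they define the equilibrium. It has stable shocks, with $\Sigma=\{0\}$ and $|p(\gamma_y)-p(\gamma'_y)|=1$.

The cost depends on $h$ only through $h(T)\in\RR^2$, so we may compute with terminal values. For $\nu=1$ we have $b=(-1,0)$ and $c=(0,\lambda)$. For small $h(T)=(u_1,u_2)$, the endpoints become $(x\pm1+\lambda u_1)/2$. Hence $K_au=(0,\lambda u_1/2)$. It follows that $\kappa_0=0$ and $\kappa=-\lambda^2/4$. By Proposition \ref{single}, the probability that a pure equilibrium exists tends to
\[
p_*=\Lambda=\frac4{4+\lambda^2}.
\]

Fix $\lambda$ so that this number is less than $\eps$, and add $\tau\int e^{-(x-x')^2}\dd(\mu-\mu_*)(x')$ to $g$. For $\tau>0$ the coupling is strictly monotone. The equilibrium and its shocks are unchanged. After enlarging $H_0$ to represent the new term, the operators $K_a$ and $K_s$ are affine in $\tau$. So $\Lambda$ is continuous at $\tau=0$, and Theorem \ref{main} gives $0<p_*\le\Lambda<\eps$ for small $\tau>0$. The last assertion follows from Theorem \ref{dichotomy} and Remark \ref{pair}.
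\end{proof}

\end{document}
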